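# The Price of Ignoring Model Selection in High Dimensional Sparse Additive Models with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for sparse additive models are often computed from a selected model as if it had been fixed in advance. This paper studies when that is valid without any lower bound on signal strength. Errors are Gaussian, the design satisfies a sparse eigenvalue condition, and at most $k$ of $p$ components are selected, each with $h$ basis functions. For fiducial and penalized least squares selection, a finite sample bound is proved for the effect of conditioning on the selected model. A matching lower bound for all selection rules is proved over grouped designs with weakly overlapping groups, when $p\ge n\gtrsim k^2h$ and $h\gtrsim k^2\log p$. There, among rules that omit the least possible order of an approximately sparse signal, the minimax selection bias is of order $\{k^2(\log p)^3/h\}^{1/4}$ standard errors. For additive models with Hölder components and bounded pairwise design densities, undersmoothed fiducial bands have asymptotically exact conditional coverage of the true functions, under growth conditions that require a small penalty. The restriction on the penalty is necessary up to logarithmic factors, and it excludes AIC, BIC and the original fiducial penalty.

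## 1 Introduction

A nonparametric additive model describes independent and identically distributed observations $(Y_i,X_i)$, with $X_i\in[0,1]^p$, by
$$Y_i=\mu_0+\sum_{j=1}^p f_j(X_{ij})+\sigma\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Most of the unknown functions $f_j$ are zero, and $p$ may be far larger than $n$. In this paper the $\varepsilon_i$ are standard normal and independent of the covariates, and $\sigma$ is unknown.

Estimation and selection in (1) are well understood (Stone, 1985; Meier et al., 2009; Huang et al., 2010). For inference, Lu et al. (2020), Gregory et al. (2021) and Bach et al. (2020) remove the bias of a penalized estimator. Their intervals and bands concern a component named before the data are seen.

Gao et al. (2020), building on Lai et al. (2015), let the data name the components. They place a generalized fiducial distribution on the candidate models, select the most probable one, and report bands for its components without correction. Their justification is selection consistency, obtained for functions that are exact splines with norms bounded away from zero. They leave open the problem of inference for a spline coefficient that appears in only some of the sampled models.

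Parametric theory suggests that such bands must fail when signals are weak, since the conditional law of an estimator after selection cannot even be estimated uniformly (Leeb and Pötscher, 2006). The usual remedies widen the intervals (Berk et al., 2013) or work with a truncated law (Lee et al., 2016). For groups of variables, Loftus and Taylor (2015) and Yang et al. (2016) treat the overall size of a selected group. Panigrahi et al. (2023) reach individual coefficients through randomization and an approximate Bayesian adjustment, and Rügamer et al. (2022) give Monte Carlo adjustments for additive models. The effect of selection is known to be small when the selected model is asymptotically deterministic (Zhao et al., 2021) or when the rule is heavily randomized (Russo and Zou, 2020; Zrnic and Jordan, 2023).

The goal of this paper is to determine when selection can be ignored even though neither of these holds. Write $L=\log(np)$. Suppose that at most $k$ components are selected, each with $h$ basis functions, and that each is charged a penalty of order $\lambda\gtrsim\sqrt{hL}$ beyond its degrees of freedom. The results are as follows.

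1. For fixed designs with a sparse eigenvalue bound and approximately sparse means, Theorem 1 bounds the distance between the conditional and unconditional laws of the least squares errors, under size restrictions on $k,h,\lambda$ and $L$. The distance is averaged over the selected model.
2. For grouped designs with weak overlap, $p\ge n\gtrsim k^2h$ and $h\gtrsim k^2L$, Theorem 2 gives a matching lower bound for every selection rule. A rule of optimal sensitivity can be ignored for all linear contrasts if and only if $h/(k^2L^3)\to\infty$.
3. In model (1), with Hölder components, bounded pairwise densities, $h^2L=o(n)$ and undersmoothing, Theorem 3 shows that uncorrected bands have asymptotically exact conditional coverage when $k^2\lambda L\log n=o(h)$. Theorem 4 shows, under similar growth conditions, that coverage can fail when $k^2\lambda\gtrsim h$.

The mechanism is simple. The evidence for a component is a sum of $h$ squares, whose noise is of order $\sqrt h$. Moving one linear contrast by one standard error changes this sum by roughly the norm of the signal. With a small penalty, only signals of norm much less than $\sqrt h$ are ever in doubt. Their selection is random, but it is decided by noise that any single contrast barely sees.

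Section 2 sets up the spline representation and Section 3 describes the procedures. Section 4 states the results and Section 5 concludes. All proofs are in the appendix.

## 2 Spline Representation of the Additive Model

Let $\varphi_0,\dots,\varphi_h$ be the B-splines of a fixed degree $l\ge1$ with equally spaced knots on $[0,1]$. They are nonnegative, sum to one, and satisfy $\varphi_a\varphi_{a'}=0$ for $|a-a'|>l$. Moreover (de Boor, 2001),
$$\Big\|\sum_a\beta_a\varphi_a\Big\|_{L^2}^2\asymp h^{-1}\sum_a\beta_a^2,\qquad \Big\|\sum_a\beta_a\varphi_a\Big\|_\infty\asymp\max_a|\beta_a|.$$
Functions in a Hölder ball of order $d\le l$ can be approximated by such splines with uniform error $O(h^{-d})$.

Centering removes the intercept. Let $E\subset\mathbb R^n$ be the space of centered vectors, of dimension $\nu=n-1$. Given the covariates, the centered response is
$$y=\mu+\sigma\varepsilon,\qquad \varepsilon\text{ standard normal in }E.\tag{2}$$
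Let $V_j\subset E$ consist of the vectors $(g(X_{ij}))_{i\le n}$, where $g$ is a spline with empirical mean zero. Such a spline is identified with its vector.

The candidate models are $\mathcal M=\{M\subset\{1,\dots,p\}:|M|\le k\}$, where $4\le k\le p$. Write $V_M=\sum_{j\in M}V_j$ and $M+j=M\cup\{j\}$, and let $H_M$ be the orthogonal projection onto $V_M$. The signal omitted by $M$ is measured by
$$\ell_M=\|(I-H_M)\mu\|/\sigma .$$

## 3 Methodology

### 3.1 Fiducial Probabilities for Candidate Models

Put $\mathrm{RSS}_M=\|(I-H_M)y\|^2$ and $\hat\sigma_M^2=\mathrm{RSS}_M/(\nu-h|M|)$. The selected model $\hat M$ is drawn from
$$r(M)\propto\exp\{-\tau\,\mathrm{Crit}(M)/2\},\qquad \mathrm{Crit}(M)=\nu\log\hat\sigma_M^2+\mathrm{pen}(M).\tag{3}$$
The penalty is nonrandom, with $\mathrm{pen}(\emptyset)=0$ and $\lambda\le\mathrm{pen}(M+j)-\mathrm{pen}(M)\le2\lambda$ for $j\notin M$. The value $\tau=\infty$ means that $\hat M$ minimizes Crit, with ties broken uniformly. When $kh=o(n)$, this includes AIC, with $\lambda\asymp h$, and BIC, with $\lambda\asymp h\log n$.

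The value $\tau=1$ is a fiducial draw. By Stirling's formula, the weights $R(M)$ in Section 3.3 of Gao et al. (2020), applied to (2), satisfy
$$-2\log R(M)=\text{const}+(\nu-h|M|-1)\log\hat\sigma_M^2-h|M|\log(2\pi eq^2)+O(1/n),\tag{4}$$
where $q$ is their penalty parameter. Replacing $\nu-h|M|-1$ by $\nu$ removes the dependence on the units of $y$ and gives (3) with $\lambda=-h\log(2\pi eq^2)$. Their choice $q=0.2/p$ has $\lambda\approx2h\log p$.

The theory below points to the much smaller value $\lambda\asymp\sqrt{hL}$. This lies just above the minimal penalty of Birgé and Massart (2007).

### 3.2 Confidence Intervals and Bands

For $j\in M$, let $w_{Mjx}\in V_M$ represent the linear functional $\sum_{m\in M}g_m\mapsto g_j(x)$ on $V_M$. The least squares estimate of $f_j(x)$ is $\hat f_{Mj}(x)=\langle w_{Mjx},y\rangle$. Its mean $f_{Mj}(x)=\langle w_{Mjx},\mu\rangle$ is the *submodel target* of Berk et al. (2013).

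Given $M$, a fiducial sample consists of $\tilde\sigma^2=\mathrm{RSS}_M/\chi^2_{\nu-h|M|}$ and $\tilde f_j(x)=\hat f_{Mj}(x)+\tilde\sigma\langle w_{Mjx},\varepsilon'\rangle$, where $\varepsilon'$ is an independent copy of $\varepsilon$. For each nonempty $M$, fix a nonempty closed set $I_M\subset M\times[0,1]$. Let $c_M$ be the fiducial $1-\alpha$ quantile of
$$\sup_{(j,x)\in I_M}\frac{|\tilde f_j(x)-\hat f_{Mj}(x)|}{\hat\sigma_M\|w_{Mjx}\|}.$$
The reported band is
$$\hat f_{Mj}(x)\pm c_M\hat\sigma_M\|w_{Mjx}\|,\qquad (j,x)\in I_M,\quad M=\hat M.\tag{5}$$
A single point gives the usual $t$ interval. The full set $M\times[0,1]$ gives a band simultaneous over all selected components. No correction for selection is made.

### 3.3 Measuring the Effect of Selection

For each nonempty $M$, fix a set $\mathcal V_M$ of between 1 and $n$ unit vectors in $V_M$, called contrasts. Their standardized estimation errors form the vector $Z_M=(\langle v,\varepsilon\rangle)_{v\in\mathcal V_M}$. Define
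$$\mathcal D=\sum_{M\ne\emptyset}P(\hat M=M)\,\sup_F\big|E\{F(Z_M)\mid\hat M=M\}-EF(Z_M)\big|,$$
where $F$ ranges over functions that are 1-Lipschitz in the maximum norm. This is the average Wasserstein distance between the law after selection and the law that ignores selection.

When there is one contrast per model, define also
$$\mathcal B=\sum_{M\neq\emptyset}P(\hat M=M)\,|E(Z_M\mid \hat M=M)|,$$
$$\mathcal K=\sum_{M\neq\emptyset}P(\hat M=M)\sup_z|P(Z_M\le z\mid\hat M=M)-\Phi(z)|.$$
Thus $\mathcal B$ is the selection bias in standard errors, and $\mathcal K$ is the conditional coverage error of one-sided normal intervals. They satisfy $\mathcal B\le\mathcal D$ and $\mathcal K\le\sqrt{\mathcal D}$.

## 4 Theoretical Properties

### 4.1 A Finite Sample Bound

In this subsection and the next, $V_1,\dots,V_p$ may be any $h$-dimensional subspaces of $E$. The conditions are as follows.

**(A1)** For some $\kappa>0$, $\|\sum_{j\in M}g_j\|^2\ge\kappa\sum_{j\in M}\|g_j\|^2$ whenever $g_j\in V_j$ and $|M|\le2k$.

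**(A2)** For some $b\ge0$ and some $S$ with $|S|\le k/4$, $\ell_S^2\le k\lambda/24+b^2$.

Measure the overlap of the groups by $\rho=\max\{\operatorname{tr}(H_jH_M):M\in\mathcal M,\ j\notin M\}$, and put
$$B^2=\lambda+b^2+kL+\sqrt{\rho kL}.$$

**(A3)** $\lambda\ge C_0\sqrt{hL}$, $\ \tau\lambda\ge8L$, $\ kLB^2\le c_0h^2$ and $k(h+B^2)\le c_0n$. Here $C_0\ge 8$ is a large absolute constant, and $c_0$ is a small constant depending on $\kappa$.

By (A1), each contrast has a unique decomposition $v=\sum_{j\in M}v_j$ with $v_j\in V_j$. Let
$$\Lambda=\max_M\sum_{j\in M}\max_{v\in\mathcal V_M}\|v_j\|.$$
Then $1\le\Lambda\le k/\sqrt\kappa$, and $\Lambda\le\sqrt{k/\kappa}$ when there is one contrast per model.

**Theorem 1.** *Assume (2) and (A1)–(A3). For a constant $C$ depending only on $\kappa$, the rule (3) satisfies*
$$P\{\ell_{\hat M}^2\le8(k\lambda+15B^2)\}\ge1-Ce^{-6L}\qquad\text{and}\qquad\mathcal D\le C\Lambda B\min\{\tau,\sqrt{L/h}\}.$$

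The term $\tau$ is the familiar benefit of randomization. The term $\sqrt{L/h}$ is supplied by the data themselves, and it remains when $\tau=\infty$.

### 4.2 Optimality over All Selection Rules

A rule that disregards the data has no selection bias, so a fair comparison must require the rule to find the signal. Fix $A\ge100$, and let $\mathcal S_\lambda$ be the set of means satisfying (A2) with $b=0$. A *rule* is any map, possibly randomized, from $y$ to $\mathcal M$. It may use the design and $\sigma$. Call it *$\lambda$-sensitive* if
$$P_\mu(\ell_{\hat M}^2\le Ak\lambda)\ge1/2\qquad\text{for all }\mu\in\mathcal S_\lambda.$$

**Theorem 2.** *There are positive constants $\kappa_A,c_A,C_A$ with the following property. Whenever*
$$p\ge n\ge C_Ak^2h\qquad\text{and}\qquad h\ge C_Ak^2L,\tag{6}$$
*there is a design satisfying (A1) with $\kappa=\kappa_A$ and $\rho\le h/k$, for which the following hold in model (2).*

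*(a) If $\lambda\le c_A\sqrt{hL}$, no rule is $\lambda$-sensitive.*

*(b) For every $\lambda$-sensitive rule there are $\mu\in\mathcal S_\lambda$ and one contrast per model such that $\mathcal B\ge c_AL\sqrt{k/\lambda}$.*

*(c) If $kL^2/\lambda\ge t_0>0$, then for every $\lambda$-sensitive rule there are $\mu\in\mathcal S_\lambda$ and one contrast per model such that $\mathcal K\ge c(A,t_0)>0$.*

Part (a) is a selection version of the known detection boundary (Ingster and Lepski, 2003; Kotekal and Gao, 2023). It identifies $\lambda\asymp\sqrt{hL}$ as the optimal sensitivity. Parts (b) and (c) match Theorem 1.

**Corollary 1.** *Fix $\kappa\le\kappa_A$. Assume (6) with a sufficiently large constant, and $C_0\sqrt{hL}\le\lambda\le h$. Take worst cases over designs satisfying (A1) and $\rho\le h/k$, over $\mu\in\mathcal S_\lambda$, and over choices of one contrast per model.*

*(a) Among $\lambda$-sensitive rules, the minimax values of $\mathcal B$ and $\mathcal D$ are of order $L\sqrt{k/\lambda}$. The rule (3) with $\tau=8L/\lambda$ attains this order.*

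*(b) If $\lambda\asymp\sqrt{hL}$, this order is $(k^2L^3/h)^{1/4}$, and every $\tau\in[1,\infty]$ attains it. A $\lambda$-sensitive rule with $\mathcal K\to0$ in the worst case exists if and only if $h/(k^2L^3)\to\infty$.*

At optimal sensitivity, therefore, no randomization or other device improves the order of the selection bias beyond that of the most probable fiducial model.

### 4.3 Confidence Bands for the Additive Functions

Return to model (1), with $\sigma$ and $\alpha$ fixed and $n\to\infty$.

**(A4)** At most $k/4$ of the $f_j$ are nonzero. Each lies in a fixed Hölder ball of order $d\in(1/2,l]$, and $Ef_j(X_j)=0$.

**(A5)** For a fixed $c_1>0$, each $X_j$ has a density between $c_1$ and $1/c_1$, and each pair of distinct covariates has a density at most $1/c_1$. For $|M|\le2k$ and square integrable $g_j$,
$$\operatorname{Var}\Big\{\sum_{j\in M}g_j(X_j)\Big\}\ge c_1\sum_{j\in M}\operatorname{Var}g_j(X_j).$$

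**Theorem 3.** *Assume (A4), (A5), $h^2L=o(n)$, $\lambda\ge C_0\sqrt{hL}$ and $\tau\lambda\ge8L$. Then, uniformly over these distributions,*
$$E\Big[1\{\hat M\ne\emptyset\}\,\big|P\{\text{(5) covers its target on all of }I_{\hat M}\mid X,\hat M\}-(1-\alpha)\big|\Big]\to0\tag{7}$$
*in each of the following cases.*

*(a) The target is the true function $f_j(x)$, and $k^2(\lambda+k^2nh^{-2d})L\log n=o(h)$.*

*(b) The target is the submodel target $f_{\hat Mj}(x)$, and $\max\{k,\,L,\,\lambda/h,\,nh^{-2d-1}\}\le n^{o(1)}$.*

*In both cases, with probability tending to one, $\|w_{Mjx}\|=\{1+o(1)\}\|w_{\{j\}jx}\|\asymp\sqrt{h/n}$ uniformly in $M$, $j\in M$ and $x$.*

The standard errors are thus those of an oracle who knows all the other components. For example, let $k$ and $L$ be bounded by powers of $\log n$, and take $\lambda=C_0\sqrt{hL}$. Part (a) then applies with $h$ equal to $n^{1/(2d+1)}$ times a power of $\log n$, and the bands have the minimax width $n^{-d/(2d+1)}$ up to logarithms. Small polynomial growth of $k$ and $L$ is also allowed.

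Part (b) covers AIC and BIC, but only for the submodel target. The next theorem shows that this restriction is necessary.

**Theorem 4.** *Let $\sigma=1$, $x_0\in[0,1]$, $k\ge8$, $k^4+kL=o(h)$, $h^2L+k\lambda=o(n)$, $\lambda\ge C_0\sqrt{hL}$ and $\tau\lambda\ge8L$. There are distributions satisfying (A4), and (A5) with $c_1=1/4$, under which $P(\hat M=\{1\})\to1$ and the pointwise interval covers $f_1(x_0)$ with probability at most*
$$P\big\{|N(0,1)+ck\sqrt{\lambda/h}\,|\le\Phi^{-1}(1-\alpha/2)\big\}+o(1),$$
*where $c>0$ is a constant. The same holds when $\hat M$ is drawn from, or maximizes, the weights (4), with $q=0.2/p$ and $\lambda=-h\log(2\pi eq^2)$.*

Under these growth conditions, the worst case coverage stays below $1-\alpha$ for AIC. It tends to zero for BIC and for the original fiducial weights. The condition on $k^2\lambda/h$ in Theorem 3(a) is sharp up to the factor $L\log n$.

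## 5 Conclusion

In sparse additive models with Gaussian errors, uncorrected inference after selection does not need selection consistency. It is enough that each component has many basis functions and that the penalty is close to minimal. Over the grouped designs of Corollary 1, the exact requirement at optimal sensitivity is $h\gg k^2(\log p)^3$.

The results have three limitations. The conditional guarantees are averaged over $\hat M$, so they say nothing about a model with negligible selection probability. The design in Theorem 2 is a general grouped design, and it is not claimed to arise from splines. Finally, (3) involves all of $\mathcal M$, and no fast algorithm is offered. By coupling, however, Theorem 3 carries over to any screened class that retains $r$-probability $1-o_P(1)$ uniformly.

## Appendix A Technical Details

By rescaling, take $\sigma=1$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Lemmas 1–3. Note that $|\mathcal M|\le e^{kL}$, and that (A3) implies $kL\le\sqrt{c_0}\,h$.

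### A.1 Lemmas

Let $\mathcal G^+$ be the compact set of $\varepsilon\in E$ satisfying the following for all $M\in\mathcal M$ and $j\notin M$, where $\Pi=H_{M+j}-H_M$.

- **(G1)** $|\|\varepsilon\|^2-\nu|\le C\sqrt{\nu L}$ and $|\|H_j\varepsilon\|^2-h|\le C\sqrt{hL}$.
- **(G2)** $|\|H_M\varepsilon\|^2-h|M||\le Ck\sqrt{hL}$.
- **(G3)** $|\|\Pi\varepsilon\|^2-h|\le CB^2$ and $\varepsilon^\top H_j(I-H_M)\varepsilon\ge\kappa h-C\sqrt{hkL}$.
- **(G4)** $|\langle u,\varepsilon\rangle|\le C\|u\|\sqrt{kL}$ when $u$ is $(I-H_M)\mu$, $\Pi\mu$, $H_j(I-H_M)\mu$, or $(I-H_M)v_j$ for any contrast $v$ of any model.

Let $\mathcal G$ be the set of points whose closed unit ball lies in $\mathcal G^+$.

**Lemma 1.** *If (A1) holds, $kL\le h$ and $\lambda\ge\sqrt{hL}$, the constant above can be chosen so that $P(\varepsilon\notin\mathcal G)\le Ce^{-6L}$.*

*Proof.* Let $Q$ be symmetric with $\|Q\|_{\rm op}\le1$, and let $t\ge1$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and Gaussian concentration give, with probability at least $1-3e^{-t}$,
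$$|\varepsilon^\top Q\varepsilon-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt t+t),\qquad\|Q\varepsilon\|\le\|Q\|_F+\sqrt{2t}.$$
Moving $\varepsilon$ by at most one changes the form by at most $2\|Q\varepsilon\|+1$. The first bound therefore holds on the whole unit ball around $\varepsilon$, with a larger $C$. The same is true of $|\langle u,\varepsilon\rangle|\le C\|u\|\sqrt t$.

Use $t=7L$ for (G1), and a large multiple of $kL$ for the $e^{O(kL)}$ other conditions. For the first part of (G3), take $Q=\Pi-H_j$, which has trace zero and $\|Q\|_F^2=2\operatorname{tr}(H_jH_M)\le2\rho$, and then use (G1). For the second part, take the symmetric part of $H_j(I-H_M)$. Its Frobenius norm is at most $\sqrt h$, and its trace is at least $\kappa h$ by (A1). ∎

**Lemma 2.** *Assume also $kh\le c_0n$, and put $\bar\sigma^2=\|\varepsilon\|^2/\nu$. On $\mathcal G^+$, every $M\in\mathcal M$ has $\mathrm{RSS}_M\ge\nu/4$ and*
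$$-C\sqrt{L/h}\le\hat\sigma_M^2-1\le C\sqrt{L/h}+C\ell_M^2/\nu,\tag{8}$$
$$\nu\log\Big(1+\frac{\ell_M^2}{4\nu}\Big)-C_1k\sqrt{hL}\le\nu\log\frac{\hat\sigma_M^2}{\bar\sigma^2}\le3\ell_M^2+C_1k\sqrt{hL}.\tag{9}$$

*Proof.* We have
$$\mathrm{RSS}_M-(\nu-h|M|)\bar\sigma^2=h|M|\bar\sigma^2-\|H_M\varepsilon\|^2+\ell_M^2+2\langle(I-H_M)\mu,\varepsilon\rangle.$$
By (G1), (G2) and (G4), this lies between $\ell_M^2/2-Ck\sqrt{hL}$ and $3\ell_M^2/2+Ck\sqrt{hL}$. Also $(\nu-h|M|)\bar\sigma^2\in[\nu/2,2\nu]$ and $k\sqrt{hL}/\nu\le2c_0\sqrt{L/h}$. This gives the bound on $\mathrm{RSS}_M$, (8), and the upper bound in (9). For the lower bound use $\log(1+x-x')\ge\log(1+x)-2x'$, valid for $x\ge0$ and $0\le x'\le1/2$. ∎

**Lemma 3.** *Assume (A1)–(A3). For a large constant $C_2$, define the nonrandom class*
$$\mathcal N=\Big\{M\in\mathcal M:\ \ell_M^2\le8(k\lambda+15B^2),\ \ \max_j\|H_j(I-H_M)\mu\|\le C_2B\Big\}.$$
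*On $\mathcal G^+$, $\sum_{M\notin\mathcal N}r(M)\le e^{-5\tau B^2}$.*

*Proof.* It suffices to treat finite $\tau$. Since $\mathrm{pen}(S)\le k\lambda/2$, (9) and (A2) give, for $C_0\ge16C_1$,
$$\mathrm{Crit}(M)-\mathrm{Crit}(S)\ge\nu\log\Big(1+\frac{\ell_M^2}{4\nu}\Big)-3b^2-\lambda(k-|M|)+\frac{k\lambda}4.$$
Let $\mathcal N_0=\{M:\ell_M^2\le8(15B^2+\lambda(k-|M|))\}$. Outside $\mathcal N_0$ the right side is at least $12B^2+k\lambda/4$, because $\log(1+2x)\ge x$ on $[0,1]$. These models therefore have total probability at most
$$\exp(kL-\tau k\lambda/8-6\tau B^2)\le e^{-6\tau B^2}.$$

Now let $M\in\mathcal N_0$. If $|M|=k$, then $\ell_M\le11B$, so $M\in\mathcal N$. Otherwise take $j\notin M$ and suppose that $\mathrm{Crit}(M)-\mathrm{Crit}(M+j)\le12B^2$. Since $\ell_{M+j}\le\ell_M$, (8) and (A3) give $\hat\sigma_{M+j}^2\le C$ and $h\hat\sigma^2_{M+j}\le h+CB^2$. Also $\nu\log(\hat\sigma_M^2/\hat\sigma^2_{M+j})\le14B^2\le\nu$. Hence
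$$\|\Pi y\|^2=(\nu-h|M|)(\hat\sigma_M^2-\hat\sigma_{M+j}^2)+h\hat\sigma^2_{M+j}\le h+CB^2.$$
By (G3) and (G4), $\|\Pi y\|^2\ge\|\Pi\mu\|^2/2+h-CB^2$. As $H_j(I-H_M)=H_j\Pi$, it follows that $\|H_j(I-H_M)\mu\|\le C_2B$.

Every $M\in\mathcal N_0\setminus\mathcal N$ thus has some $j$ with $r(M)\le e^{-6\tau B^2}r(M+j)$. A model arises as $M+j$ in at most $k$ ways. The total probability outside $\mathcal N$ is at most $(k+1)e^{-6\tau B^2}\le e^{-5\tau B^2}$. ∎

The next lemma is the central step. Inflating the noise in a selected group pushes the data strongly toward keeping that group, yet it hardly changes the Gaussian law. Little probability can therefore lie near the boundary at which the group is dropped. Integration by parts across selection boundaries also appears in the search degrees of freedom of Tibshirani (2015).

**Lemma 4.** *Assume (A1)–(A3). Suppose that $|\langle v_j,(I-H_{M'})\mu\rangle|\le\Gamma_{Mj}$ for all $v\in\mathcal V_M$, $j\in M$ and $M'\in\mathcal N$. Then, with $\tau_*=\min\{\tau,\sqrt{L/h}\}$,*
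$$\mathcal D\le C\tau_*\Big(\Lambda\sqrt{kL}+\max_M\sum_{j\in M}\Gamma_{Mj}\Big).$$

*Proof.* Take $\tau<\infty$. The case $\tau=\infty$ follows by dominated convergence for each choice of test functions. Regard $r_M=r(M)$ as a function of $\varepsilon$, and put $\pi_M=Er_M=P(\hat M=M)$.

*Step 1: derivatives.* A shift in a direction $u\in V_M$ leaves $\mathrm{RSS}_M$ unchanged. Hence
$$\partial_ur_M=\sum_{M'}\omega_{MM'}\langle u,(I-H_{M'})y\rangle,\qquad\omega_{MM'}=\frac{\tau\nu\,r_Mr_{M'}}{\mathrm{RSS}_{M'}}\ge0.\tag{10}$$
If $u\in V_j$, only models $M'\not\ni j$ contribute. On $\mathcal G^+$, Lemmas 2 and 3 bound the contribution of all $M'\notin\mathcal N$ in absolute value by
$$2\tau\sqrt\nu\,e^{-5\tau B^2}\|u\|r_M\le e^{-6L}\|u\|r_M.$$

For $j\in M$, put $\Omega_{Mj}=\sum_{M'\in\mathcal N,\,M'\not\ni j}\omega_{MM'}$. For each $M'$ in this sum, (G3), (G4) and (A3) give
$$\langle H_j\varepsilon,(I-H_{M'})y\rangle\ge\kappa h-C\sqrt{hkL}-CB\sqrt{kL}\ge\kappa h/2.$$
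Apply (10) with $u=H_j\varepsilon$ and with $u=v_j$. On $\mathcal G^+$ this yields
$$\langle\nabla r_M,H_j\varepsilon\rangle\ge\frac{\kappa h}2\,\Omega_{Mj}-C\sqrt h\,r_M,\tag{11}$$
$$|\partial_{v_j}r_M|\le(\Gamma_{Mj}+C\|v_j\|\sqrt{kL})\,\Omega_{Mj}+e^{-6L}\|v_j\|r_M.\tag{12}$$

*Step 2: the boundary has little mass.* Let $\chi=\{1-\operatorname{dist}(\varepsilon,\mathcal G)\}_+$. This function is 1-Lipschitz and vanishes outside $\mathcal G^+$. Its gradient is zero almost everywhere on $\mathcal G$. The product $\chi r_M$ is Lipschitz with compact support, so Gaussian integration by parts and (G1) give
$$E\langle\nabla(\chi r_M),H_j\varepsilon\rangle=E\{\chi r_M(\|H_j\varepsilon\|^2-h)\}\le C\sqrt{hL}\,\pi_M.$$
By (11), the left side is at least $(\kappa h/2)E(\chi\Omega_{Mj})-C\sqrt h\,\pi_M$. Also $\Omega_{Mj}\le4\tau r_M$ on $\mathcal G^+$. Together these show
$$E(\chi\Omega_{Mj})\le C\tau_*\pi_M.\tag{13}$$

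*Step 3: covariances.* Let $G_M=F_M(Z_M)$, where each $F_M$ is smooth and 1-Lipschitz in the maximum norm. Then $\mathcal D$ is the supremum of $\sum_M\operatorname{Cov}(r_M,G_M)$ over such choices. The Gaussian covariance identity (Houdré and Pérez-Abreu, 1995) states that, for Lipschitz $U$ and $G$,
$$\operatorname{Cov}(U,G)=\int_0^1E\big\langle\nabla U(\varepsilon),\nabla G(t\varepsilon+\sqrt{1-t^2}\,\varepsilon')\big\rangle\,dt.$$
The gradient of $G_M$ lies in the convex hull of $\pm\mathcal V_M$. Hence $|\operatorname{Cov}(\chi r_M,G_M)|\le E\max_{v\in\mathcal V_M}|\partial_v(\chi r_M)|$. By (12), (13) and $\sum_Mr_M=1$, the sum of these terms is at most
$$C\tau_*\Big(\Lambda\sqrt{kL}+\max_M\sum_{j\in M}\Gamma_{Mj}\Big)+\Lambda e^{-6L}+P(\mathcal G^c).$$
Each $G_M$ is 1-Lipschitz in $\varepsilon$. Gaussian concentration and Lemma 1 therefore give
$$\sum_M|\operatorname{Cov}\{(1-\chi)r_M,G_M\}|\le E\big(1_{\mathcal G^c}\max_M|G_M-EG_M|\big)\le Ce^{-3L}\sqrt{kL}.$$
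The remainders are absorbed because $\tau_*\ge1/n\ge e^{-L}$ and $\Lambda\ge1$. ∎

The last lemma concerns the spline design. Let $\varphi_{ja}=(\varphi_a(X_{ij}))_{i\le n}$, and let $D_{j0},\dots,D_{jh}$ be the dual basis in the span of $\varphi_{j0},\dots,\varphi_{jh}$. Let $w_{Mj}^a\in V_M$ represent the $a$th B-spline coefficient of the $j$th component, so that $w_{Mjx}=\sum_a\varphi_a(x)w^a_{Mj}$.

**Lemma 5.** *Assume (A5), $k^4\le h$ and $h^2L=o(n)$. With probability tending to one, the following hold for all $|M|\le2k$, $j\in M$, $a$ and $x$.*

*(i) Every additive spline $g$ in the variables of $M$, constants included, satisfies $|n^{-1}\sum_ig(X_i)^2-Eg^2|\le k^{-1}Eg^2$.*

*(ii) Each $V_j$ has dimension $h$, (A1) holds with $\kappa=c_1/2$, and $\rho\le Ck$.*

*(iii) $\|D_{ja}\|_1\le C$, and $w^a_{Mj}$ is within $C\sqrt{k/n}$ of both $D_{ja}$ and $H_jD_{ja}$.*

*(iv) $\|w^a_{Mj}\|\asymp\|w_{Mjx}\|\asymp\sqrt{h/n}$ and $\|w_{Mjx}-w_{\{j\}jx}\|\le C\sqrt{k/n}$.*

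*Proof.* (i) The space has dimension at most $2kh+1$, and (A5) gives $\|g\|_\infty^2\le Ckh\,Eg^2$ on it. The matrix Chernoff inequality (Tropp, 2012) bounds the failure probability by $2(2kh+1)\exp\{-cn/(k^3h)\}$. There are at most $e^{2kL}$ sets $M$, and $k^4hL=o(n)$.

(ii) Minimizing over constants in (i) compares empirical and population variances, which gives the dimension and (A1). The Gram matrix $J_j$ of the $\varphi_{ja}$ is banded, with eigenvalues of order $n/h$. For $m\ne j$, the inner product $\langle\varphi_{ja},\varphi_{ma'}\rangle$ is a sum of $n$ independent variables in $[0,1]$ with means at most $C/h^2$. By Chernoff's inequality and $h^2L=o(n)$, all these inner products are at most $Cn/h^2$. Thus
$$\operatorname{tr}(H_jH_m)\le C(h/n)^2\,h^2\,(n/h^2)^2= C.$$
Condition (A1) implies $H_M\preceq\kappa^{-1}\sum_{m\in M}H_m$, so $\rho\le Ck$.

(iii) The inverse of a positive definite banded matrix with bounded condition number has entries decaying geometrically away from the diagonal (Demko et al., 1984). Hence the absolute row sums of $J_j^{-1}$ are at most $Ch/n$. Since $\|\varphi_{ja}\|_1$ is a row sum of $J_j$, we obtain $\|D_{ja}\|_1\le C$. We also obtain $|\langle D_{ja},\varphi_{ma'}\rangle|\le C/h$ for $m\ne j$, and so
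$$|\langle D_{ja},g_m\rangle|\le Cn^{-1/2}\|g_m\|,\qquad g_m\in V_m,\ m\ne j.\tag{14}$$
For $g=\sum_mg_m\in V_M$, (14) and (A1) give
$$|\langle H_jD_{ja}-w^a_{Mj},g\rangle|=\Big|\sum_{m\ne j}\langle D_{ja},g_m\rangle\Big|\le C\sqrt{k/n}\,\|g\|.$$
Finally, $\|D_{ja}-H_jD_{ja}\|=n^{-1/2}$, since the B-splines sum to one.

(iv) The Gram matrix of the $D_{ja}$ is $J_j^{-1}$, and $\sum_a\varphi_a(x)^2\asymp1$. So $D_{ja}$ and $\sum_a\varphi_a(x)D_{ja}$ have norms of order $\sqrt{h/n}$. The claims follow from (iii) once $h$ exceeds a constant, which holds in every application below. ∎

### A.2 Proof of Theorem 1

The first claim follows from Lemmas 1 and 3. For the second, the definition of $\mathcal N$ permits $\Gamma_{Mj}=C_2B\max_{v\in\mathcal V_M}\|v_j\|$ in Lemma 4, and $\sqrt{kL}\le B$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

Constants here may depend on $A$. By (6), $p\ge C_Ak^4$ and $L\le2\log p$.

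**The design.** Put
$$s=\lfloor k/4\rfloor,\qquad\eta=(192A)^{-1/2},\qquad N_0=\Big\lfloor\frac{\log(p/s)}{\log(3/\eta)}\Big\rfloor,\qquad N=sN_0.$$
For large $C_A$ we have $ckL\le N\le kL$ and $N\ge40k$. Let $E_0\subset E$ be an orthogonal sum of $s$ blocks of dimension $N_0$. The unit sphere of each block has an $\eta$-net with at most $(3/\eta)^{N_0}\le p/s$ points. List all net points, repeating some if necessary, as $u_1,\dots,u_p$.

Set $e_j=u_j+\xi_j$, where the $\xi_j$ are independent $N(0,\gamma^2I/N)$ vectors in $E_0$. Recall that the singular values of a standard Gaussian $m_1\times m_2$ matrix, $m_1\ge m_2$, lie in $\sqrt{m_1}\pm(\sqrt{m_2}+\sqrt{2t})$ with probability at least $1-2e^{-t}$ (Davidson and Szarek, 2001). Take $t=3kL$ and a small constant $\gamma$. Then, with probability at least $3/4$, every matrix formed from $2k$ of the $\xi_j$ has operator norm at most $\eta$.

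For a fixed unit vector $a\in\mathbb R^{2k}$ and a fixed set of $2k$ indices, bounding the Gaussian density by its maximum gives
$$P\Big(\Big\|\sum_ja_je_j\Big\|\le2\delta_0\Big)\le(C\delta_0/\gamma)^N.$$
Take a union over index sets and over a $\delta_0/(2k)$-net of vectors $a$. The total is at most $(6kp/\delta_0)^{2k}(C\delta_0/\gamma)^N$, which is below $1/4$ for a small constant $\delta_0$. Fix a realization for which both good events hold. Any $2k$ of the $e_j$ then form a matrix of norm at most $2k$, and hence of least singular value at least $\delta_0$.

Let $U_1,\dots,U_p$ be the column spans of independent Gaussian matrices with $h-1$ columns in the orthogonal complement of $E_0$ in $E$. After normalization, with positive probability any $2k$ of these matrices together have singular values in $1\pm C\sqrt{kh/n}$. Fix such a realization, and put
$$V_j=\operatorname{span}(e_j)\oplus U_j.$$
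Then (A1) holds with a constant $\kappa_A$, and $\rho\le1+Ckh^2/n\le h/k$.

**Part (a).** Form $s$ disjoint batches of $\lfloor p/s\rfloor$ indices. Independently in each batch, choose one index $j$ uniformly. Give it a signal in $U_j$ with independent coordinates $\pm\theta/\sqrt{h-1}$ in an orthonormal basis, where $\theta^4=(h-1)(\log p)/2$. The sum of these signals lies in $\mathcal S_\lambda$.

Fix a batch and condition on the other signals. Let $P_0$ be the law with no signal in this batch, and $P_j$ the law when $j$ is chosen, averaged over signs. Then
$$E_0(dP_j/dP_0)^2=\cosh^{h-1}\{\theta^2/(h-1)\}\le p^{1/4}.$$
Since $\sum_jP_0(j\in\hat M)\le k$, the Cauchy–Schwarz inequality bounds the probability of selecting the chosen index by $(p^{1/4}k/\lfloor p/s\rfloor)^{1/2}\le1/8$. With probability at least $3/4$, therefore, at least half the signals are missed. In that case (A1) gives $\ell_{\hat M}^2\ge\kappa_As\theta^2/2\ge ck\sqrt{hL}$, which exceeds $Ak\lambda$ when $c_A$ is small.

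**A volume inequality.** Let $\mathbb B$ be the ball of radius $R=(2Ak\lambda)^{1/2}$ in $E_0$. Replacing the direction of each block of $\mu\in\mathbb B$ by the $e_j$ of its nearest net point causes a total error at most $2\eta R=(k\lambda/24)^{1/2}$. Hence $\mathbb B\subset\mathcal S_\lambda$. On $E_0$, the projection $H_M$ acts as the projection $Q_M$ onto $\operatorname{span}\{e_j:j\in M\}$, which has rank at most $k$.

Fix a $\lambda$-sensitive rule and write $\pi_M(\mu)=P_\mu(\hat M=M)$. For $0<\delta\le1/N$, consider
$$\mathcal I=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}\sum_M\pi_M(\mu-\delta Q_M\mu)\,d\mu.$$
In the $M$th term substitute $\mu'=\mu-\delta Q_M\mu$. The Jacobian factor is at most $(1-\delta)^{-k}\le e^{2\delta k}$, and points of the new domain satisfy
$$\|\mu'\|^2+2\delta\|Q_M\mu'\|^2\le R^2.$$
If also $\|(I-Q_M)\mu'\|^2\le Ak\lambda=R^2/2$, then
$$\|\mu'\|^2\le R^2\,\frac{1+\delta}{1+2\delta}\le R^2e^{-\delta/2}.$$
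This inner ball occupies a fraction $e^{-\delta N/4}$ of $\mathbb B$. Outside it, only models that omit more than $Ak\lambda$ contribute, and their total probability is at most $1/2$. Therefore
$$\mathcal I\le e^{2\delta k}\,\frac{1+e^{-\delta N/4}}2\le e^{2\delta k}\Big(1-\frac{\delta N}{10}\Big)\le e^{-\delta N/20}.$$

Choose $\mu\in\mathbb B$ at which the integrand obeys this bound. Take the contrasts $v_M=Q_M\mu/\|Q_M\mu\|$, chosen arbitrarily if $Q_M\mu=0$, and put $t_M=\delta\|Q_M\mu\|\le\delta R$. The Gaussian likelihood ratio turns the bound into
$$E_\mu\exp(-t_{\hat M}Z_{\hat M}-t_{\hat M}^2/2)\le e^{-\delta N/20}.\tag{15}$$

**Part (b).** By Jensen's inequality, (15) gives $\delta R\,\mathcal B+\delta^2R^2/2\ge\delta N/20$. For $\delta$ small enough this yields $\mathcal B\ge N/(40R)\ge c_AL\sqrt{k/\lambda}$.

**Part (c).** Take $\delta=1/\max(N,R)$. Then $t_M\le1$ and $\delta N\ge\min(1,c\sqrt{t_0})$. Suppose that $Z$ has a distribution function $F$ with $\|F-\Phi\|_\infty=\Delta$. For $0<t\le1$ and $K>0$,
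$$Ee^{-tZ-t^2/2}=\int te^{-tz-t^2/2}F(z)\,dz\ge1-\int_{-\infty}^{-K}e^{-z}\Phi(z)\,dz-e^K\Delta.$$
The outer inequality also holds for $t=0$. Apply it conditionally on $\hat M$, with $K=K(A,t_0)$ so large that the last integral is at most $(1-e^{-\delta N/20})/2$. Then (15) gives $\mathcal K\ge e^{-K}(1-e^{-\delta N/20})/2$. ∎

**Corollary 1.** Its conditions imply $B^2\le3\lambda$ and, for the stated values of $\tau$, (A3). Since $8(k\lambda+45\lambda)\le100k\lambda$, Theorem 1 shows that (3) is $\lambda$-sensitive, with
$$\mathcal D\le C\sqrt{k\lambda}\,\min\{\tau,\sqrt{L/h}\}.$$
This gives the upper bounds, and $\mathcal K\le\sqrt{\mathcal D}$ gives sufficiency. Theorem 2(b) gives the lower bounds. Theorem 2(c), applied along a subsequence, gives necessity. ∎

### A.4 Proof of Theorem 3

In both cases $k^4\le h$ for large $n$, and $h$ exceeds a positive power of $n$. Condition on covariates satisfying Lemma 5, whose part (iv) proves the claim on standard errors. By Hoeffding's inequality we may also assume $|n^{-1}\sum_if_j(X_{ij})|\le C\sqrt{L/n}$ for all $j$.

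Let $S$ be the true support. Let $g_j^*\in V_j$ be the empirically centered spline approximation of $f_j$, with $g_j^*=0$ for $j\notin S$. Write $\mu=\mu^*+e$ with $\mu^*=\sum_jg_j^*$. For $b=Ck\sqrt n\,h^{-d}$,
$$\|g_j^*-f_j\|_\infty\le C(h^{-d}+\sqrt{L/n}),\qquad\|e\|_\infty\le b/\sqrt n,\qquad\|e\|\le b.\tag{16}$$
Thus (A2) holds. In case (a), $kL\le\lambda$ and $B^2\le C(\lambda+b^2)=o(h)$. In case (b), $B^2\le hn^{o(1)}$. In both, (A3) holds for large $n$.

Take as contrasts the $|M|(h+1)$ vectors $w^a_{Mj}/\|w^a_{Mj}\|$, which give the standardized errors of the spline coefficients.

**Reduction.** Put $T_M=\sup_{(j,x)\in I_M}|\langle w_{Mjx},\varepsilon\rangle|/\|w_{Mjx}\|$. By Lemma 5(iv), $T_M$ is a $C$-Lipschitz function of $Z_M$ in the maximum norm, and $ET_M\le C\sqrt{\log n}$. Corollary 2.1 of Chernozhukov et al. (2014), which applies to suprema of centered Gaussian processes with unit variance, gives
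$$\sup_tP(|T_M-t|\le u)\le4u(ET_M+1)\le Cu\sqrt{\log n}.\tag{17}$$
Approximate indicators of half-lines by $1/u$-Lipschitz functions and optimize $u$. The Kolmogorov distance between the conditional and unconditional laws of $T_M$, averaged over $\hat M$, is then at most $C(\mathcal D\sqrt{\log n})^{1/2}$.

Since $\tilde\sigma/\hat\sigma_M=1+O_P(n^{-1/2})$, the nonrandom quantile $c_M$ is at most $C\sqrt{\log n}$. By (17), $P(T_M\le c_M)\to1-\alpha$ uniformly in $M$. The event $\{\varepsilon\in\mathcal G^+,\hat M\in\mathcal N\}$ has probability tending to one, and on it (8) gives $c_{\hat M}|\hat\sigma_{\hat M}-1|=o(1/\sqrt{\log n})$.

It therefore suffices to verify two facts:

- $\mathcal D=o(1/\sqrt{\log n})$;
- uniformly over $M\in\mathcal N$, the target differs from $f_{Mj}(x)$ by $o(1/\sqrt{\log n})$ standard errors.

Indeed, on the above event, coverage then lies between the events $\{T_{\hat M}\le c_{\hat M}\mp o(1/\sqrt{\log n})\}$, and (17) yields (7).

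**Case (a).** Theorem 1 gives $\mathcal D\le CkB\sqrt{L/h}=o(1/\sqrt{\log n})$.

For $j\in M\in\mathcal N$, let $w=w_{Mjx}$ and $w^+=w_{M\cup S,j,x}$. Then $\langle w^+,\mu^*\rangle=g_j^*(x)$. The two vectors represent the same functional on $V_M$, so $w-w^+\perp V_M$. Consequently
$$f_{Mj}(x)-g_j^*(x)=\langle w-w^+,(I-H_M)\mu^*\rangle+\langle w,e\rangle.$$
By Lemma 5(iii), (iv) and (16), the absolute value of the right side is at most $C\sqrt{k/n}\,(\ell_M+b)$. Hence
$$\frac{|f_{Mj}(x)-f_j(x)|}{\|w_{Mjx}\|}\le C\Big\{\frac{k(k\lambda+b^2)+L}{h}\Big\}^{1/2}=o(1/\sqrt{\log n}).$$

**Case (b).** Only the bound on $\mathcal D$ is needed, and we use Lemma 4. Let $M'\in\mathcal N$, so that $\ell_{M'}+b\le\sqrt h\,n^{o(1)}$. By Lemma 5 and (A1), each contrast is the sum of $H_jD_{ja}/\|w^a_{Mj}\|$ and a vector whose components have norms at most $C\sqrt{k/h}$. The latter contributes at most $n^{o(1)}$ to each $\Gamma_{Mm}$. The former contributes nothing if $j\in M'$.

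Suppose that $j\notin M'$. Write $\mu^*-H_{M'}\mu=\sum_mg_m$, so that $g_j=g_j^*$. By (A1), $\sum_m\|g_m\|^2\le hn^{o(1)}$. By (14), (16) and Lemma 5(iii),
$$|\langle H_jD_{ja},(I-H_{M'})\mu\rangle|\le C\|g_j^*\|_\infty+\sqrt{h/n}\,n^{o(1)}.$$
Lemma 5(i) and (16) give $\|f_j\|_{L^2}\le\sqrt{h/n}\,n^{o(1)}$. On a Hölder ball, comparison with a Taylor polynomial on a short interval gives the standard inequality $\|f\|_\infty\le C\|f\|_{L^2}^{2d/(2d+1)}$. Using (16) again, we may take
$$\Gamma_{Mm}\le n^{o(1)}\sqrt{n/h}\,(h/n)^{d/(2d+1)}\le n^{o(1)}h^{d/(2d+1)}.$$
Lemma 4 now yields $\mathcal D\le n^{o(1)}h^{-1/(4d+2)}=o(1/\sqrt{\log n})$. ∎

### A.5 Proof of Theorem 4

**The distribution.** Let $s=\lfloor k/4\rfloor\ge2$, $S=\{1,\dots,s\}$ and $\vartheta(x)=2x-1$. Let $\psi$ be the sum of the B-splines that are nonzero at $x_0$. Then $0\le\psi\le1$, $\psi(x_0)=1$ and $\int\psi\le C/h\le1/s$.

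Take $X_1$ uniform. Given $X_1$, let $X_2,\dots,X_s$ be independent with density $1+\psi(X_1)\vartheta(x)/2$. Let the other covariates be uniform and independent of everything else. The density bounds in (A5) are immediate.

Let $u_m^2$ be the variance of $g_m$ under the uniform law. Conditioning on $X_1$ gives
$$\begin{aligned}\operatorname{Var}\sum_{m\le s}g_m&\ge\frac12\sum_{m=2}^su_m^2+\operatorname{Var}\Big(g_1+\frac\psi2\sum_{m=2}^s\int g_m\vartheta\Big)\\&\ge\frac12\operatorname{Var}g_1+\frac5{12}\sum_{m=2}^su_m^2.\end{aligned}$$
Since $\operatorname{Var}g_m\le3u_m^2/2$, (A5) holds with $c_1=1/4$.

Take $f_1=t_1\vartheta$ and $f_m=t\{\vartheta-E\vartheta(X_m)\}$ for $2\le m\le s$, where $nt^2=\lambda/40$ and $nt_1^2=C_3k\lambda$ with $C_3$ large. Both $t$ and $t_1$ tend to zero, so (A4) holds for large $n$.

**The selected model.** Put $\zeta_m=\vartheta(X_m)-\psi(X_1)/6$. It has conditional mean zero given all covariates other than $X_m$, and $E\zeta_m^2\le1$. If $1\in M$, the population residual of the regression function on the splines of $M$ is $t\sum_{m\in S\setminus M}\zeta_m$. Lemma 5(i) therefore gives
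$$\big|\ell_M^2-nt^2E\zeta_2^2\,|S\setminus M|\big|\le nt^2s/k\le nt^2/4.\tag{18}$$
It also gives $\|\mu\|^2\le Ck\lambda=o(n)$. By (8), $\hat\sigma_M^2\to1$ uniformly on $\mathcal G^+$.

Let $M\ni1$ have $a\ge1$ further elements, and put $\Pi=H_M-H_1$. By (18), $\|\Pi\mu\|^2=\ell_{\{1\}}^2-\ell_M^2\le\lambda a/20$. Apply the inequalities in the proof of Lemma 1 with deviation parameter $3aL$. With probability tending to one, simultaneously for all such $M$,
$$\|\Pi y\|^2\le ha+\lambda a/10+Ca\sqrt{hL}.$$
The lower bound in (8) then gives, for $C_0$ large,
$$(\nu-h|M|)(\hat\sigma^2_{\{1\}}-\hat\sigma_M^2)=\|\Pi y\|^2-ha\,\hat\sigma_{\{1\}}^2\le\lambda a/5.$$
Hence $\mathrm{Crit}(M)-\mathrm{Crit}(\{1\})\ge\lambda a/2$ for large $n$.

If $1\notin M$, then $\ell_M^2\ge cnt_1^2$ by (A1), whereas $\ell_{\{1\}}^2\le k\lambda$. For $C_3$ large, (9) gives $\mathrm{Crit}(M)-\mathrm{Crit}(\{1\})\ge k\lambda$. It follows that
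$$1-r(\{1\})\le\sum_{a\ge1}p^ae^{-\tau\lambda a/4}+e^{kL-\tau k\lambda/2}\to0.$$

For the weights (4) we have $\lambda\ge h$ and $L=o(h)$. Up to a constant, their criterion differs from Crit with $\mathrm{pen}(M)=\lambda|M|$ by $o(h)(|M|+1)$. The margins above persist up to a factor $1-o(1)$, and the same conclusion holds.

**The interval.** Let $w=w_{\{1\}1x_0}$, and let bars denote empirical means over the $X_{i1}$. Since $\vartheta$ and $\psi$ are splines,
$$\hat f_{\{1\}1}(x_0)-f_1(x_0)=\langle w,\varepsilon\rangle+\frac{(s-1)t(1-\bar\psi)}6-t_1\bar\vartheta+t\Big\langle w,\sum_{m=2}^s\zeta_m\Big\rangle.$$
Given the $X_{i1}$, the last term has mean zero and variance at most $t^2s\|w\|^2=o(\|w\|^2)$. The term $t_1\bar\vartheta$ is also $o_P(\|w\|)$, and $\bar\psi=o_P(1)$. Since $\|w\|\asymp\sqrt{h/n}$, the second term is at least $ck\sqrt{\lambda/h}\,\|w\|$ with probability tending to one.

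Finally, $\langle w,\varepsilon\rangle/\|w\|$ is standard normal and independent of the covariates, and the half-width of the interval is $\{\Phi^{-1}(1-\alpha/2)+o_P(1)\}\|w\|$. This gives the stated bound. ∎
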